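\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Open Question}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HV}{\mathsf{HV}}
\newcommand{\ZK}{\mathsf{ZK}}
\newcommand{\IP}{\mathsf{IP}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\Pair}{\mathsf{Pair}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Acc}{\mathrm{Acc}}

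\title{The Price of Zero Knowledge in Distribution Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every property of distributions over $k$ points can be verified to distance $\eps$ with $O(\sqrt k/\eps^2)$ samples if the prover reveals the distribution. We determine, up to constant factors, the worst-case cost of verifying in statistical zero knowledge. With one prover it is $\Theta(k/\eps^2)$, the cost of learning, regardless of rounds and communication. With two provers it is $\Theta(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ against malicious verifiers and $\Theta(\sqrt k/\eps^2)$ against the honest verifier. For two or more provers we also characterize the cost of every individual task. In particular, a second prover can reduce the cost of honest-verifier zero knowledge from $\Omega(k)$ samples to $O(1)$.
\end{abstract}

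\section{Introduction}

The owner of a dataset may wish to convince a buyer that it has some statistical property without giving it away. In the model of Chiesa and Gur~\cite{CG}, the dataset is a distribution $p$ over $k$ points. An untrusted prover, Merlin, knows $p$, and a verifier, Arthur, has a few samples from it. Every property can be verified with $O(\sqrt k/\eps^2)$ samples: Merlin describes $p$, and Arthur tests that the description is accurate. This is optimal in the worst case, but it leaves Merlin with nothing to sell.

Canonne, Polgar, Singh, Thyagarajan and Yang~\cite{CPSTY} introduced zero knowledge and multiple provers to this model. A protocol is zero-knowledge if Arthur's view can be simulated from about as many samples as he already draws. They gave constant-sample zero-knowledge protocols for several tasks, including farness from uniformity, all for an honest Arthur. They asked which tasks admit constant-sample verification, which protocols can be protected against a malicious Arthur, and what several provers can achieve.

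To our knowledge, no lower bound specific to zero knowledge was known in this model. Nor was any zero-knowledge protocol for general properties known to beat learning. The basic question was therefore open across its whole range.

\begin{framed}\centering
How many samples does it take to verify a property \emph{and learn nothing else}?
\end{framed}

\subsection{Our contributions}

There are three answers. They are the sample complexities of identity testing, closeness testing and learning.

\begin{theorem}[The price of zero knowledge]\label{thm:main}
There are constants $k_0,\eps_0>0$ such that, for all $k\ge k_0$ and $\eps\in(0,\eps_0]$, the maximum over properties $\cP$ of the sample cost of verifying $\cP$ to distance $\eps$ in statistical zero knowledge is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
 & honest verifier & malicious verifier\\\hline
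one prover & $\Theta(k/\eps^2)$ & $\Theta(k/\eps^2)$\\
two or more provers & $\Theta(\sqrt k/\eps^2)$ & $\Theta(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$
\end{tabular}
\end{center}
\end{theorem}

The lower bounds are unconditional and allow arbitrary rounds, communication and running time. The two-prover protocols have one round. They are optimal in samples, but are not efficient in time or communication.

\paragraph{One prover can be useless.} Our main technical result is the first row of the table. It holds even for the ``dual'' tasks of~\cite{CPSTY}, whose ordinary verification cost does not depend on $k$.

\begin{theorem}[Informal version of Theorems~\ref{thm:one} and~\ref{thm:explicit}]
There is a convex set of distributions, farness from which can be verified with $O(1/\eps^2)$ samples, but requires $\Omega(k/\eps^2)$ samples in one-prover zero knowledge. The explicit property ``the data lie on a low-degree polynomial'' can be verified with $O(1)$ samples, but requires $k^{\Omega(1)}$ in one-prover zero knowledge.
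\end{theorem}

The proof is a compression argument. From a protocol and its simulator we extract a statistic of $p$ that separates the accepted distributions from the rejected ones. This statistic may have arbitrarily many terms, because the protocol may be arbitrarily long. We show that when the sample cost is $o(k/\eps^2)$, it can be sparsified to a formula with $2^{o(k)}$ real parameters. There are too few such formulas to decide every property.

\paragraph{Two provers, task by task.} The second row follows from a characterization.

\begin{theorem}[Informal version of Theorem~\ref{thm:two}]
With two or more provers, the following hold for every task, up to constant factors.
\begin{itemize}
\item Honest-verifier zero knowledge costs the same as verification without zero knowledge.
\item Malicious-verifier zero knowledge costs the same as this testing problem: given samples from an unknown yes-instance $p$ and from a second distribution $q$, decide whether $q=p$ or $q$ is a no-instance.
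\end{itemize}
\end{theorem}

\paragraph{Consequences.} A second prover saves no samples in ordinary verification, but can reduce the zero-knowledge cost from $\Omega(k)$ to $O(1)$. Also, no transformation from honest-verifier to malicious-verifier zero knowledge preserves sample complexity, which answers a question of~\cite{CPSTY}. Indeed, against malicious verifiers, non-uniformity, non-independence and farness are as hard to verify as to test, with any number of provers (Corollary~\ref{cor:testing}).

\subsection{Definitions}

Let $\Delta(k)$ be the set of distributions over $[k]$. A \emph{task} is a pair of disjoint sets $\cY,\cN\subseteq\Delta(k)$. Verifying a property $\cP$ to distance $\eps$ is the task $\cY=\cP$, $\cN=\{q:\TV(q,\cP)>\eps\}$.

\begin{definition}[Proof systems~\cite{CG,CPSTY}]
In an $\ell$-prover proof system, Arthur draws $s$ samples from $p$, tosses private coins, and exchanges a bounded number of bits with $\ell$ provers. The provers know $p$ and share randomness hidden from Arthur, but cannot communicate with one another.
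\begin{itemize}
\item (Completeness) If $p\in\cY$, the honest provers make Arthur accept with probability at least $2/3$.
\item (Soundness) If $p\in\cN$, no provers make Arthur accept with probability more than $1/3$.
\end{itemize}
\end{definition}

\begin{definition}[Zero knowledge]
A verifier's \emph{view} consists of his samples, coins and messages. A proof system is \emph{honest-verifier zero-knowledge} with budget $t$ and error $\delta$ if some simulator, given $t$ samples from any $p\in\cY$, produces Arthur's view to within total variation distance $\delta$. It is \emph{malicious-verifier zero-knowledge} if every verifier who draws $s^*\ge0$ samples has such a simulator using $t+s^*$ samples. In both cases the \emph{cost} is $s+t$.
\end{definition}

For a given task, $\HV_\ell$ and $\ZK_\ell$ denote the least cost under these two notions, with $\ell$ provers and $\delta=10^{-4}$. Our lower bounds thus apply to all smaller errors too. Note that $\HV_\ell\le2\ZK_\ell$. The definition in~\cite{CPSTY} requires $t=O(s)$ and measures $s$. This is equivalent up to constants, since Arthur may draw samples that he ignores.

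We write $\IP$ for the least $s$ without zero knowledge, using any number of provers, and $\Test$ for the least $s$ with no prover. Remark~\ref{rem:several} covers the variant in~\cite{CPSTY} where each prover knows only one of several distributions.

\section{Related Work}

Chiesa and Gur~\cite{CG} proved that the worst-case cost without zero knowledge is $\Theta(\sqrt k/\eps^2)$. Herman and Rothblum~\cite{HR22,HR24} obtained sublinear communication for broad classes of properties, and Goldreich, Herman and Rothblum~\cite{GHR} studied farness with sample-bounded provers. Du, Dwork, Tankala and Zhang~\cite{DDTZ} consider the complementary goal of protecting the \emph{verifier's} samples. The closest work to ours is~\cite{CPSTY}, described above.

In the query model, Berman, Rothblum and Vaikuntanathan~\cite{BRV} separated zero-knowledge proofs of proximity from general ones in terms of the verifier's running time. A bound on time also bounds rounds and communication. We bound only the number of samples, and much of our work goes into handling protocols of unlimited length.

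Several ingredients are classical. The prover who imitates the simulator is due to Fortnow~\cite{For} and Aiello and H{\aa}stad~\cite{AH}. Lemma~\ref{lem:walk} is a finite version of standard facts about Hellinger processes~\cite{JS}. Claim~\ref{cl:sparse} uses leverage-score and sensitivity sampling~\cite{SS,LS}. Hard properties were obtained by counting in~\cite{GGR,GR}.

Ben-Or, Goldwasser, Kilian and Wigderson~\cite{BGKW} showed that two provers give perfect zero knowledge for NP. Our protocol uses a linear form of their commitment (see also~\cite{CSST}), cut-and-choose in the style of Blum~\cite{Blum}, and randomly shifted tables as in~\cite{IKMOP}. For NP, two provers also handle malicious verifiers. For distributions this has an unavoidable cost, because the verifier can substitute samples of his own choosing.

\subsection{Future directions}

\begin{question}
Our tight one-prover bound uses a non-explicit property. Does some explicit property require $\Omega(k)$ samples?
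\end{question}

\begin{question}
For which tasks can the bounds of Theorem~\ref{thm:two} be attained with $o(k)$ communication?
\end{question}

\section{Preliminaries}

We use four known results. Circuits have NOT gates and unbounded fan-in AND and OR gates.

\begin{fact}[\cite{Pan,VV,CDVV}]\label{fact:testing}
Testing identity to a known distribution in $\Delta(k)$, to distance $\eps$, takes $O(\sqrt k/\eps^2)$ samples, and this is tight for the uniform distribution. Testing closeness of two unknown distributions takes $\Theta(k^{2/3}/\eps^{4/3}+\sqrt k/\eps^2)$ samples. Learning takes $O(k/\eps^2)$ samples.
\end{fact}

\begin{fact}[\cite{War,GJ}]\label{fact:warren}
Any $r$ real polynomials of degree at most $d\ge1$ in $n$ variables realize at most $(8edr)^n$ sign vectors in $\{-,0,+\}^r$.
\end{fact}

\begin{fact}[\cite{Sto,Ajt}]\label{fact:count}
For $\xi\in(0,1)$, the number of ones among $M\ge2$ bits can be approximated within a factor $1+\xi$ by a circuit of absolute constant depth and size $M^{O(1/\xi)}$.
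\end{fact}

\begin{fact}[\cite{Bra}]\label{fact:braverman}
For some $r=(\log S)^{O(d^2)}$, no circuit of size $S$ and depth $d$ distinguishes $r$-wise independent uniform bits from fully independent ones with advantage $0.01$.
\end{fact}

We also need to compare two random walks from the root of a finite binary tree, with bounds independent of its depth. Let the walks have edge probabilities $\alpha_e$ and $\beta_e$, and leaf distributions $\sigma$ and $\rho$. Put
\[
g_e=\frac{(\alpha_e-\beta_e)^2}{\alpha_e+\beta_e},
\]
where $0/0=0$ throughout. Let $g(u)$ be the sum of $g_e$ over the two edges leaving node $u$. Fix a set $U$ of internal nodes, and let $G(\tau)$ be the sum of $g(u)$ over the nodes of $U$ on the path to the leaf $\tau$.

\begin{lemma}\label{lem:walk}
For every set $E$ of leaves and every $\theta\in(0,1]$:
\begin{enumerate}
\item[(a)] $\sigma(E\cap\{G\le\theta\})\ge\rho(E)-(1+4/\theta)\TV(\sigma,\rho)$.
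\item[(b)] If the walks have the same transitions outside $U$, then $\sigma(E\cap\{G\le\theta\})\le\rho(E)+\sqrt\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b(u)=\sum_e\sqrt{\alpha_e\beta_e}$, summing over the edges leaving $u$. Since $g_e$ lies between $(\sqrt{\alpha_e}-\sqrt{\beta_e})^2$ and twice that quantity,
\[
1-g(u)/2\le b(u)\le1-g(u)/4 .
\]
(a) We have $b(u)\exp(g(u)/4)\le1$, so induction from the leaves gives
\[
\sum_\tau\sqrt{\sigma(\tau)\rho(\tau)}\,\exp(G(\tau)/4)\le1.
\]
Let $\mu=\min(\sigma,\rho)$, which has total mass $1-\TV(\sigma,\rho)$. Then $\sum_\tau\mu(\tau)(1+G(\tau)/4)\le1$, and hence $\mu(G>\theta)\le4\TV(\sigma,\rho)/\theta$. The claim follows from $\sigma\ge\mu$ and $\mu(E)\ge\rho(E)-\TV(\sigma,\rho)$.

(b) Define a third walk, with leaf distribution $\rho'$. At $u$ it follows $\beta$ if the sum of $g$ from the root to $u$ inclusive is at most $\theta$, and follows $\alpha$ otherwise. The values of $g$ between the first and third walks sum to at most $\theta$ on every path. Induction using $b(u)\ge1-g(u)/2$ gives $\sum_\tau\sqrt{\sigma(\tau)\rho'(\tau)}\ge1-\theta/2$. Thus $\TV(\sigma,\rho')\le\sqrt{1-(1-\theta/2)^2}\le\sqrt\theta$. Finally, $\rho'$ and $\rho$ agree on all leaves with $G\le\theta$.
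\end{proof}

\section{Verifying with one prover}

\begin{theorem}\label{thm:one}
For all sufficiently large $k$ and all $\eps\in(0,1/8]$:
\begin{enumerate}
\item[(i)] Verifying some property $\cP\subseteq\Delta(k)$ to distance $\eps$ has $\HV_1=\Omega(k/\eps^2)$.
\item[(ii)] For some polytope $\cC\subseteq\Delta(k)$, the task $\cY=\{p:\TV(p,\cC)>\eps\}$, $\cN=\cC$ has $\HV_1=\Omega(k/\eps^2)$, although $\IP\le\HV_2=O(1/\eps^2)$.
\end{enumerate}
\end{theorem}

It is convenient to treat a whole batch of samples as one draw. Let $(P_z)_{z\in Z}$ be a finite family of distributions on a finite set $\Omega$, with $|Z|\ge2$. Call it \emph{$(B,D)$-regular} if $P_z(y)\le BP_{z'}(y)$ for all $z,z',y$, and the matrix $(P_z(y))_{z,y}$ has rank at most $D$.

A \emph{weak proof} for disjoint sets $Z_1,Z_0\subseteq Z$ is a one-prover protocol together with a simulator. Arthur and the simulator each receive one draw from $P_z$, and the following hold.
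\begin{itemize}
\item If $z\in Z_1$, the honest prover is accepted with probability at least $0.66$. The simulator produces the transcript, including Arthur's decision, to within distance $2\cdot10^{-4}$.
\item If $z\in Z_0$, every prover is accepted with probability at most $0.34$.
\end{itemize}

Fix $\eta=10^{-5}$. The slack in these constants lets us perturb the inputs:
\begin{itemize}
\item[($*$)] Suppose a task has $\HV_1\le m$, that $p_z\in\cY$ for $z\in Z_1$, and that $p_z\in\cN$ for $z\in Z_0$. If $\TV(P_z,p_z^{\otimes m})\le3\eta$ for all $z$, then $(Z_1,Z_0)$ has a weak proof.
\end{itemize}
Indeed, replacing $p_z^{\otimes m}$ by $P_z$ moves each real or simulated transcript distribution by at most $3\eta$.

The theorem rests on the next lemma.

\begin{lemma}[Compression]\label{lem:count}
There is an absolute constant $C$ such that, for every $(B,D)$-regular family, at most $2^{(2BD\log_2|Z|)^C}$ sets $F\subseteq Z$ admit a weak proof for $(F,Z\setminus F)$.
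\end{lemma}

\subsection{From a simulator to a short formula}\label{sec:formula}

Fix a $(B,D)$-regular family and a weak proof for $(Z_1,Z_0)$. After padding messages, the protocol is a finite binary tree in which each internal node belongs to Arthur or to Merlin. Arthur's last bit is his decision, and $\Acc$ is the set of accepting leaves. Malformed outputs of the simulator are mapped to a fixed leaf.

A \emph{form} is a function $z\mapsto\sum_yw(y)P_z(y)$ with $w\ge0$. Nonnegative constants are forms, and all forms lie in a space of dimension at most $D$. A form is either identically zero, or is positive everywhere with maximum at most $B$ times its minimum.

Let $S_y(u)$ be the probability that the simulator's transcript on input $y$ passes through $u$. Let $V_x(u)$ be the probability that Arthur, on input $x$, sends the bits prescribed by the path to $u$, when Merlin does likewise. Define the forms
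\[
\sigma_z(u)=\sum_yS_y(u)P_z(y),\qquad v_z(u)=\sum_xV_x(u)P_z(x).
\]
For an edge $e=(u,u')$, let $\alpha_e(z)=\sigma_z(u')/\sigma_z(u)$. If $u$ belongs to Arthur, also let $\beta_e(z)=v_z(u')/v_z(u)$. When a denominator is identically zero, set the ratio to $1/2$.

The simulated transcript is the walk with transitions $\alpha(z)$. Merlin's coins are independent of Arthur's input and coins. So the real transcript, with \emph{any} prover, is a walk with transitions $\beta(z)$ at Arthur's nodes.

Let $E(\tau)$ consist of both edges out of each Arthur node on the path to $\tau$, and set
\[
g_e(z)=\frac{(\alpha_e(z)-\beta_e(z))^2}{\alpha_e(z)+\beta_e(z)},\qquad G_z(\tau)=\sum_{e\in E(\tau)}g_e(z).
\]
This statistic does not involve the honest prover.

\begin{claim}[Separation]\label{cl:gap}
If $z\in Z_1$, then $\sigma_z(\Acc\cap\{G_z\le0.02\})\ge0.619$. If $z\in Z_0$, then $\sigma_z(\Acc\cap\{G_z\le0.04\})\le0.54$.
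\end{claim}

\begin{proof}
Let $U$ be the set of Arthur's nodes. For $z\in Z_1$, apply Lemma~\ref{lem:walk}(a) with $\rho$ the honest transcript. The bound is $0.66-201\cdot2\cdot10^{-4}>0.619$. For $z\in Z_0$, let $\rho$ be the transcript with the prover who uses the transitions $\alpha(z)$ at his own nodes. Lemma~\ref{lem:walk}(b) gives the bound $0.34+\sqrt{0.04}$.
\end{proof}

The next claim removes all dependence on the length of the protocol.

\begin{claim}[Sparsification]\label{cl:sparse}
There is $L=O(B^8D^4\log|Z|)$ with the following property. For each leaf $\tau$ there is a random list of edges $e_i\in E(\tau)$ with weights $\lambda_i\ge0$, either empty or of length $L$, such that:
\begin{enumerate}
\item[(a)] each edge receives expected total weight at most $1$;
\item[(b)] with probability at least $0.999$, the sum $\widehat G_z(\tau)=\sum_i\lambda_ig_{e_i}(z)$ lies between $0.8\,G_z(\tau)$ and $1.2\,G_z(\tau)$ for all $z\in Z$ simultaneously.
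\end{enumerate}
\end{claim}

\begin{proof}
Discard the edges with $g_e\equiv0$. If none remain, use the empty list. For a remaining edge, write $\alpha_e=a/a'$ and $\beta_e=b/b'$, where $a,a',b,b'$ are forms and $a',b'>0$. Then
\begin{equation}\label{eq:rational}
g_e=\frac{(ab'-a'b)^2}{Q_e},\qquad Q_e=a'b'(ab'+a'b)>0,
\end{equation}
and $\max_zQ_e\le B^4\min_zQ_e$. Hence $f_e=(ab'-a'b)/\sqrt{\max_zQ_e}$ satisfies $f_e^2\le g_e\le B^4f_e^2$.

Each $f_e$ is a linear combination of products of two forms, so the matrix $(f_e(z))_{e,z}$ has rank at most $D^2$. Let $\Pi$ be the orthogonal projection onto its column space, so that $\operatorname{tr}\Pi\le D^2$. Since $\Pi$ fixes each column, Cauchy--Schwarz gives $f_e(z)^2\le\Pi_{ee}\sum_{e'}f_{e'}(z)^2$. Therefore
\[
g_e(z)\le B^4\,\Pi_{ee}\,G_z(\tau)\qquad\text{for all }e\text{ and }z.
\]

Draw $e_1,\dots,e_L$ independently with probabilities $\pi_e=\Pi_{ee}/\operatorname{tr}\Pi$, and put $\lambda_i=1/(L\pi_{e_i})$. This gives (a). The variables $g_{e_i}(z)/\pi_{e_i}$ have mean $G_z(\tau)$ and lie in $[0,B^4D^2G_z(\tau)]$. Hoeffding's inequality and a union bound over $z$ give (b).
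\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Suppose that $(F,Z\setminus F)$ has a weak proof. Fix $z_0\in Z$ and draw $J=O(B^2\log|Z|)$ independent leaves $\tau_1,\dots,\tau_J$ from $\sigma_{z_0}$. The weights $\omega_j(z)=\sigma_z(\tau_j)/\sigma_{z_0}(\tau_j)$ are forms with values in $[0,B]$. For any set $A$ of leaves, $\frac1J\sum_j\omega_j(z)\mathbf 1[\tau_j\in A]$ has mean $\sigma_z(A)$. By Hoeffding's inequality we can fix the leaves so that, for every $z$, both probabilities in Claim~\ref{cl:gap} are estimated to within $0.03$.

For each $\tau_j$, fix a list for which the approximation in Claim~\ref{cl:sparse}(b) holds. Let
\[
F_j=\{z:\tau_j\in\Acc\text{ and }\widehat G_z(\tau_j)\le0.03\}.
\]
Now $G_z\le0.02$ implies $\widehat G_z\le0.03$, which in turn implies $G_z\le0.04$. So Claim~\ref{cl:gap} yields
\begin{equation}\label{eq:decode}
F=\Big\{z:\frac1J\sum_{j=1}^J\omega_j(z)\mathbf 1[z\in F_j]>0.58\Big\}.
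\end{equation}

We count the sets of this shape. Fix a basis for the span of the forms; it depends only on the family. Each form is then specified by $D$ real parameters, and each $\widehat G(\tau_j)$ by $L(4D+1)$ parameters. For fixed $z$, clearing the positive denominators in~\eqref{eq:rational} turns $\widehat G_z(\tau_j)\le0.03$ into a polynomial inequality of degree at most $4L+1$ in those parameters. By Fact~\ref{fact:warren}, each $F_j$ has at most
\[
K=2+\big(8e(4L+1)|Z|\big)^{L(4D+1)}
\]
possible values, counting $\emptyset$ and $Z$ separately. Given $F_1,\dots,F_J$, equation~\eqref{eq:decode} consists of $|Z|$ linear inequalities in $JD$ parameters. So there are at most $K^J(8e|Z|)^{JD}$ possible sets $F$. The logarithm of this number is polynomial in $B$, $D$ and $\log|Z|$.
\end{proof}

\subsection{The hard distributions}

Let $n=\lfloor k/2\rfloor$ and $\gamma=4\eps\le1/2$. Identify $2n$ points of the domain with $[n]\times\{\pm1\}$. For $z\in\{\pm1\}^n$ let
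\[
p_z(i,b)=\frac{1+\gamma bz_i}{2n},
\]
as in~\cite{Pan}. By the Gilbert--Varshamov bound, there is $Z\subseteq\{\pm1\}^n$ with $|Z|\ge2^{n/6}$ whose members differ pairwise in more than $n/4$ coordinates.

The family $(p_z^{\otimes m})$ need not have small rank when $m$ is of order $n/\gamma^2$. We show that it is close to a family that does.

\begin{lemma}\label{lem:regular}
For every $c>0$ there is $\kappa\in(0,1)$ such that the following holds for all large $n$, all $\gamma\in(0,1/2]$, and $m=\lfloor\kappa^2n/\gamma^2\rfloor$. There is a $(2^{cn},2^{cn})$-regular family $(P_z)_{z\in Z}$ with $\TV(P_z,p_z^{\otimes m})\le3\eta$ for all $z$.
\end{lemma}

\begin{proof}
Let $\psi=\operatorname{artanh}\gamma\le2\gamma$. For a batch $y=((i_j,b_j))_{j\le m}$, define $h(y)\in\mathbb Z^n$ by $h_i(y)=\sum_{j:i_j=i}b_j$. Then
\[
p_z^{\otimes m}(y)=c_0\exp\big(\psi\langle z,h(y)\rangle\big),\qquad c_0=\Big(\frac{\sqrt{1-\gamma^2}}{2n}\Big)^m .
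\]
Under $p_z^{\otimes m}$, the coordinate $h_i$ has mean $\gamma mz_i/n$ and variance at most $m/n$. Hence
\[
\psi\,\E\|h\|_1\le2\gamma(\gamma m+\sqrt{mn})\le4\kappa n .
\]
Put $R=4\kappa n/\eta$ and $\Omega=\{y:\psi\|h(y)\|_1\le R\}$. By Markov's inequality, $p_z^{\otimes m}(\Omega)\ge1-\eta$ for every $z$.

Let $T$ be the Taylor polynomial of the exponential function of degree $d=\lceil10R\rceil$. For $|x|\le R$,
\[
|T(x)-e^x|\le e^R\frac{R^{d+1}}{(d+1)!}\le e^R(e/10)^{10R}\le e^{-12R}\le\eta e^x,
\]
provided that $n$ is large. Define $P_z$ on $\Omega$ by normalizing $c_0T(\psi\langle z,h(y)\rangle)$.

The normalizing constant lies in $[(1-\eta)^2,1+\eta]$. Thus $P_z\ge\frac{1-\eta}{1+\eta}\,p_z^{\otimes m}$ on $\Omega$, which gives $\TV(P_z,p_z^{\otimes m})\le3\eta$. It also follows that $P_z(y)\le2e^{2R}P_{z'}(y)$ for all $z,z',y$.

Before normalization, each column of the matrix is a polynomial of degree at most $d$ in $z\in\{\pm1\}^n$. Rescaling rows preserves rank, so the rank is at most $\sum_{j\le d}\binom nj$. For sufficiently small $\kappa$ and large $n$, both this sum and $2e^{2R}$ are at most $2^{cn}$.
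\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Apply Lemma~\ref{lem:regular} with $c=1/(20C)$, where $C$ is the constant of Lemma~\ref{lem:count}. For large $n$,
\[
(2BD\log_2|Z|)^C\le(2n)^C2^{n/10}<|Z|.
\]
So some $F\subseteq Z$ has no weak proof for $(F,Z\setminus F)$. This $F$ is neither empty nor all of $Z$, since those cases have trivial protocols.

Let $\cP=\{p_z:z\in F\}$, and let $\cC$ be the convex hull of $\{p_z:z\in Z\setminus F\}$. The event $A_z=\{(i,z_i):i\in[n]\}$ satisfies $p_z(A_z)-p_{z'}(A_z)>\gamma/4=\eps$ for distinct $z,z'\in Z$. So each $p_z$ is at distance more than $\eps$ from the convex hull of the others. In both tasks of the theorem, therefore, $p_z\in\cY$ for $z\in F$ and $p_z\in\cN$ for $z\notin F$. By ($*$), both have $\HV_1>m=\Omega(k/\eps^2)$.

For the upper bound in (ii), suppose that $\TV(p,\cC)>\eps$. The minimax theorem gives $f\colon[k]\to[0,1]$ with $\E_pf-\E_qf>\eps$ for all $q\in\cC$. Estimating the mean of $f$ distinguishes $p$ from all of $\cC$ with $O(1/\eps^2)$ samples. Theorem~\ref{thm:two}(i), proved independently below, then gives $\HV_2=O(1/\eps^2)$.
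\end{proof}

\subsection{Application: verifying that a polynomial fits the data}

Let $\F$ be a field of size $r$, a power of two, and let $k=r^2$. Let $\cP_{\mathrm{poly}}$ consist of the distributions on $\F\times\F$ that are supported on the graph of a polynomial of degree less than $r/2$.

\begin{theorem}\label{thm:explicit}
Verifying $\cP_{\mathrm{poly}}$ to distance $1/4$ has $\IP=O(1)$ and $\HV_1\ge k^{\Omega(1)}$.
\end{theorem}

\begin{proof}
For the upper bound, Merlin sends the polynomial and Arthur checks that four samples lie on its graph. A no-instance gives mass less than $3/4$ to every such graph.

For the lower bound, suppose that $\HV_1\le m$, and put $N=k^m$. Let $Z$ be the set of all functions $z\colon\F\to\F$, and let $p_z$ be uniform on the graph of $z$. Let $Z_1$ consist of the polynomials of degree less than $r/2$. Let $Z_0$ consist of the functions that agree with every member of $Z_1$ on fewer than $3r/4$ points. The fraction of functions outside $Z_0$ is at most $r^{r/2}2^rr^{r/4}/r^r=o(1)$.

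The family $P_z(y)=(1-\eta)p_z^{\otimes m}(y)+\eta/N$ is $(N/\eta,N)$-regular, and $(Z_1,Z_0)$ has a weak proof by ($*$). We use the notation of Section~\ref{sec:formula}, where now $L=N^{O(1)}$. We will evaluate the statistic by a small constant-depth circuit that reads the table of $z$. The difficulty is that such a circuit cannot compute $\alpha_e-\beta_e$ to high precision.

\emph{Step 1: the precision needed.} For $e=(u,u')$ leaving an Arthur node, let $\pi_u(y)\propto P_z(y)S_y(u)$ be the posterior of the simulator's input at $u$. Let $\alpha_{e,y}=S_y(u')/S_y(u)$, whose mean under $\pi_u$ is $\alpha_e$, and put
\[
\mu_e=\E_{y\sim\pi_u}|\alpha_{e,y}-\alpha_e|=\alpha_e\|\pi_{u'}-\pi_u\|_1\le2\alpha_e .
\]
Define $\nu_e\le2\beta_e$ in the same way from $V$. These quantities are zero when the corresponding transition is zero or was set to $1/2$ by convention. Pinsker's inequality gives $\mu_e^2/\alpha_e\le2\alpha_e\mathrm{KL}(\pi_{u'}\|\pi_u)$. By the chain rule for mutual information,
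\begin{equation}\label{eq:info}
\E_{\tau\sim\sigma_z}\sum_{e\in E(\tau)}\mu_e^2/\alpha_e\le2I(y;\tau)\le2\ln N .
\end{equation}
The same bound holds for $\sum_e\nu_e^2/\beta_e$ when $\tau$ is a real transcript.

\emph{Step 2: a circuit for one edge.} Let $\xi=c'/\sqrt{\ln N}$, for a small constant $c'>0$. Call a circuit \emph{small} if it has absolute constant depth and size $N^{O(1/\xi)}$. Every number we compute ranges over a hard-wired set of size $N^{O(1)}$ and is represented by its indicator vector. Thus any function of $O(1)$ such numbers, and the minimum of $N^{O(1)}$ of them, has a small circuit.

Each form $\sum_yw(y)P_z(y)$ can be approximated within a factor $1+\Theta(\xi)$, with any fixed implied constant, by a small circuit. Indeed, $P_z(y)$ takes one of two values, according to whether all points of $y$ lie on the graph of $z$. The form is at least $(\eta/N)\max_yw(y)$. So we can round the summands, write them in unary using $N^{O(1)}$ bits, and apply Fact~\ref{fact:count}.

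For any real $a$,
\[
\alpha_e=a+\E_{\pi_u}(\alpha_{e,y}-a)_+-\E_{\pi_u}(a-\alpha_{e,y})_+ ,
\]
and both expectations are ratios of forms. Approximating these forms gives an interval that contains $\alpha_e$ and has length at most $\xi\,\E_{\pi_u}|\alpha_{e,y}-a|$. Try all the at most $N$ values $a=\alpha_{e,y}$ and keep the shortest interval. One of these values is a median, so the resulting length is at most $\xi\mu_e$. In the same way, compute an interval that contains $\beta_e$ and has length at most $\xi\nu_e$.

Let $\widetilde g_e$ be the maximum of $(\alpha-\beta)^2/(\alpha+\beta)$ over the two intervals. Then
\begin{equation}\label{eq:approx}
g_e\le\widetilde g_e\le\frac{(|\alpha_e-\beta_e|+\xi\mu_e+\xi\nu_e)^2}{(1-2\xi)(\alpha_e+\beta_e)}\le1.1\,g_e+O(\xi^2)\Big(\frac{\mu_e^2}{\alpha_e}+\frac{\nu_e^2}{\beta_e}\Big).
\end{equation}

\emph{Step 3: a random circuit for the task.} For each $y\in[k]^m$, hard-wire a random output $\tau_y$ of the simulator on $y$, and a random list for $\tau_y$ from Claim~\ref{cl:sparse}. Also hard-wire the coins that turn $z$ into a draw $y\sim P_z$. These specify $m$ random evaluation points or, with probability $\eta$, a uniformly random $y$.

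The circuit computes $y$ and selects $\tau=\tau_y$ and its list. It accepts if $\tau\in\Acc$ and $\sum_i\lambda_i\widetilde g_{e_i}\le0.027$. It rejects if $\tau\notin\Acc$ or the sum is at least $0.03$. To distinguish these cases, cap each term at $1$, round it to a multiple of $10^{-4}/L$, and use Fact~\ref{fact:count}. This circuit is small, and for each fixed $z$ the selected leaf has distribution $\sigma_z$.

If $z\in Z_0$, Claims~\ref{cl:gap} and~\ref{cl:sparse} and the inequality $g_e\le\widetilde g_e$ bound the acceptance probability by $0.541$.

Now let $z\in Z_1$. Apply Markov's inequality to~\eqref{eq:info} and to its analogue for the honest transcript, which is within $2\cdot10^{-4}$ of $\sigma_z$. Except with probability $0.0022$, this gives $\sum_{e\in E(\tau)}(\mu_e^2/\alpha_e+\nu_e^2/\beta_e)\le4000\ln N$. By Claim~\ref{cl:sparse}(a), the corresponding weighted sum over the list is then $O(\ln N)$, except with probability $0.001$. Together with Claims~\ref{cl:gap} and~\ref{cl:sparse}(b) and inequality~\eqref{eq:approx}, this shows that with probability at least $0.61$ we have $\tau\in\Acc$ and
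\[
\sum_i\lambda_i\widetilde g_{e_i}\le1.1\cdot1.2\cdot0.02+O(\xi^2\ln N)\le0.027 .
\]

\emph{Step 4: bounded independence.} For large $r$, some fixed small circuit therefore distinguishes a random member of $Z_1$ from a random function with advantage at least $0.05$. Its size is $\exp(O((m\log k)^{3/2}))$. The bits of a random member of $Z_1$ are $(r/2)$-wise independent and uniform. Fact~\ref{fact:braverman} gives $r/2\le(m\log k)^{O(1)}$, so $m\ge k^{\Omega(1)}$.
\end{proof}

\section{Verifying with two provers}

We characterize the multi-prover costs by two quantities that involve no interaction.
\begin{itemize}
\item $\Cert$ is the least $m$ such that, for each $p\in\cY$, some test accepts $p^{\otimes m}$ with probability at least $2/3$, and accepts $q^{\otimes m}$ with probability at most $1/3$ for every $q\in\cN$. The test may depend on $p$.
\item $\Pair$ is the least $m$ such that a single test, for all $p\in\cY$ and $q\in\cN$, accepts $p^{\otimes m}\otimes p^{\otimes m}$ with probability at least $2/3$, and accepts $p^{\otimes m}\otimes q^{\otimes m}$ with probability at most $1/3$.
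\end{itemize}

\begin{theorem}\label{thm:two}
For every task and every $\ell\ge2$, with absolute implied constants:
\begin{enumerate}
\item[(i)] $\HV_\ell=\Theta(\IP)=\Theta(\Cert)$. Simulation error $\delta\le1/6$ is achievable at cost $O(\Cert\cdot\log(1/\delta))$.
\item[(ii)] $\ZK_\ell=\Theta(\Pair)$. The upper bound holds with simulation error zero, and the lower bound also holds for $\ell=1$.
\end{enumerate}
Both protocols have two provers and one round.
\end{theorem}

The relation $\IP=\Theta(\Cert)$ is implicit in~\cite{CG}. Following~\cite{CPSTY}, we call the second prover Nimue.

\subsection{Revealing one symbol of a valid string}

Both protocols use the same primitive. It convinces Arthur that a hidden string lies in a public set, and shows him one symbol of that string.

\begin{lemma}\label{lem:symbol}
Let $\Sigma$ and $I$ be finite, let $\emptyset\ne W\subseteq\Sigma^I$, and let $\zeta>0$. There is a one-round two-prover protocol, in which the provers hold $w\in W$ and Arthur holds $i\in I$, with the following guarantees.
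\begin{itemize}
\item (Completeness) With honest provers, Arthur outputs $w_i$.
\item (Soundness) For any provers there is a random $w^*\in W$, determined by the parties' coins and not by $i$, such that for each $i$ Arthur outputs $w^*_i$ or aborts, except with probability $\zeta$.
\item (Zero knowledge) The view of any verifier can be simulated exactly with at most one query to $w$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $W=\{w^h:h\in\mathbb Z_M\}$ and $w=w^j$, and let $n=\lceil2/\zeta\rceil$. For each $c\in[n]$, the provers share a uniform shift $r_c\in\mathbb Z_M$. They form a table and a pointer,
\[
T_c[h,\cdot]=w^{h+r_c}\quad(h\in\mathbb Z_M),\qquad\pi_c=j-r_c,
\]
so that row $\pi_c$ of $T_c$ is $w$.

The tables and pointers have $L=n(M|I|+1)$ entries in total. Encode them as a vector $X\in\F^L$, where $\F$ is a field of size at least $\max\{M,|\Sigma|,2L(n|I|)^2/\zeta\}$. The provers also share a uniform $R\in\F^L$. To \emph{open} position $u$ is to send $(X_u,R_u)$.

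\begin{framed}
\noindent\textbf{Protocol 1: Revealing one symbol}
\begin{enumerate}
\item Arthur picks uniform $a\in\F$ and $c\in[n]$. He sends $a$ to Merlin and $(c,i)$ to Nimue.
\item Merlin returns $C=aX+R$.
\item Nimue opens every table $T_{c'}$ with $c'\ne c$, the single pointer $\pi_c$, and the entry $T_c[\pi_c,i]$.
\item Arthur checks that the replies are well formed, that $C_u=aX_u+R_u$ at every opened position, and that every row of every fully opened table is in $W$. If so, he outputs $T_c[\pi_c,i]$. Otherwise he aborts.
\end{enumerate}
\end{framed}

Completeness is immediate.

\emph{Soundness.} Fix the provers' randomness. Nimue has $n|I|$ possible questions. So for each position $u$ there is a list of at most $n|I|$ pairs $(x,r)$ that she might use to open it. Call $a$ \emph{bad} if some list contains $(x,r)$ and $(x',r')$ with $x\ne x'$ and $ax+r=ax'+r'$. At most $L(n|I|)^2$ values are bad, so $a$ is bad with probability at most $\zeta/2$.

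Fix an $a$ that is not bad, and hence also $C$. For each $u$, at most one value $x$ appears in a listed pair with $ax+r=C_u$. Call it $X^*_u$, choosing arbitrarily if there is none. The vector $X^*$ does not depend on $(c,i)$, and every successful opening agrees with it.

Call a table of $X^*$ \emph{valid} if all its rows are in $W$. Arthur aborts unless all tables other than the $c$-th are valid. So the probability that table $c$ is invalid and he does not abort is at most $1/n\le\zeta/2$. Let $w^*$ be the row of table $c$ indicated by pointer $c$ in $X^*$. If $a$ is bad, or this does not define a member of $W$, let $w^*$ be a fixed member of $W$. This $w^*$ has the required property.

\emph{Zero knowledge.} Honest provers answer one question each, and replace a malformed question by a default one. Given Nimue's question $(c,i)$, the opened values consist of $n-1$ independent uniform shifts of the list $W$, an independent uniform pointer, and $w_i$. The simulator can generate these with one query.

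If the verifier addresses Merlin first, the simulator returns a uniform $C$, and later sets $R_u=C_u-aX_u$ at the opened positions. If he addresses Nimue first, it picks the opened $R_u$ uniformly. It later sets $C_u=aX_u+R_u$ at those positions and picks the rest of $C$ uniformly. In both cases the view has exactly the real distribution.
\end{proof}

\subsection{Honest verifiers}

\begin{proof}[Proof of Theorem~\ref{thm:two}(i)]
Given a proof system and $p\in\cY$, a tester can run Arthur on its samples while itself playing the honest provers for $p$. This simulation argument of~\cite{CG} shows that $\Cert\le\IP\le\HV_\ell$.

Conversely, take $m=O(\Cert\cdot\log(1/\delta))$. For each $p\in\cY$, repetition gives an $m$-sample test of $p$ against $\cN$ with error at most $\delta/2$. Rounding its acceptance probability on each input gives a deterministic test $w^p\colon[k]^m\to\{0,1\}$ with error at most $\delta$.

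Apply Lemma~\ref{lem:symbol} with $\zeta=\delta$, $I=[k]^m$ and
\[
W=\{w\in\{0,1\}^I:\ \E_{x\sim q^{\otimes m}}\,w_x\le\delta\text{ for all }q\in\cN\}.
\]
The provers use $w^p$. Arthur uses his samples $x$ as the index, and accepts if the output is $1$.

\emph{Completeness.} Arthur accepts with probability at least $1-\delta$.

\emph{Soundness.} The string $w^*\in W$ is independent of $x$. So Arthur accepts any $q\in\cN$ with probability at most $2\delta$.

\emph{Zero knowledge.} The simulator draws $x\sim p^{\otimes m}$ and runs the simulator of Lemma~\ref{lem:symbol}, answering its query with $1$. This answer is wrong with probability at most $\delta$. The cost is $2m$.
\end{proof}

\subsection{Malicious verifiers}

In the previous protocol, a malicious Arthur can evaluate the hidden test on samples that he has invented. We first show that such attacks force the cost $\Pair$ in every protocol. We then match this bound by having the provers reveal samples, instead of the outcome of a test.

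\begin{proof}[Proof of Theorem~\ref{thm:two}(ii)]
For the lower bound, take a malicious-verifier zero-knowledge proof with parameters $s,t,\delta$. For $x\in[k]^s$, let $A_x$ be the verifier who draws no samples and runs Arthur's program on $x$. For $y\in[k]^t$, let $h(y,x)$ be the probability that the simulator for $A_x$, given $y$, outputs an accepting view.

Let $p\in\cY$ and let $q$ be arbitrary. Averaging over $x\sim q^{\otimes s}$ shows that
\[
\E_{y\sim p^{\otimes t},\,x\sim q^{\otimes s}}\,h(y,x)
\]
is within $\delta$ of the probability that the honest provers for $p$ convince an Arthur who samples from $q$. It is therefore at least $2/3-\delta$ when $q=p$, and at most $1/3+\delta$ when $q\in\cN$. Repetition gives $\Pair=O(s+t)$.

For the upper bound, let $h\colon[k]^m\times[k]^m\to[0,1]$ be the acceptance probability of a pair test with error at most $0.1$, where $m=O(\Pair)$. Let $\Sigma=[k]^m$, $K=10|\Sigma|$, $I=[K]$ and
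\[
W=\Big\{w\in\Sigma^I:\ \frac1K\sum_{i=1}^K\E_{x\sim q^{\otimes m}}\,h(w_i,x)\le0.15\text{ for all }q\in\cN\Big\}.
\]

The provers divide the circle $\mathbb R/\mathbb Z$ into arcs labelled by $y\in\Sigma$, of lengths $p^{\otimes m}(y)$. They share a uniform point $U$ of the circle, and let $w_i$ be the label of the arc containing $U+i/K$. Each $w_i$ has distribution exactly $p^{\otimes m}$. Moreover, the frequency of each $y$ in $w$ is always within $1/K$ of $p^{\otimes m}(y)$. The empirical distribution of $w$ is therefore within distance $0.05$ of $p^{\otimes m}$, and so $w\in W$ whenever $p\in\cY$.

The parties run Protocol~1 with $\zeta=0.1$ and a uniform index $i$. If it outputs $y$, Arthur draws $m$ samples $x$ and accepts with probability $h(y,x)$. If it aborts, he rejects.

\emph{Completeness.} The batches $y$ and $x$ are independent draws from $p^{\otimes m}$, so Arthur accepts with probability at least $0.9$.

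\emph{Soundness.} The string $w^*\in W$ is independent of $(i,x)$. So Arthur accepts any $q\in\cN$ with probability at most $0.15+\zeta<1/3$.

\emph{Zero knowledge.} Run the simulator of Lemma~\ref{lem:symbol}, supplying the verifier with any samples he requests. The position of its one query is independent of $w$. Hence the answer has distribution $p^{\otimes m}$, even conditioned on the simulation so far. Answering with $m$ fresh samples gives an exact simulation with $t=m$.
\end{proof}

\begin{remark}[Provers holding different distributions]\label{rem:several}
In~\cite{CPSTY} the input may be a tuple $(p_1,\dots,p_\ell)$, where prover $j$ knows only $p_j$. Regard it as $p=p_1\otimes\dots\otimes p_\ell$, so that a sample consists of one draw from each component. Theorem~\ref{thm:two} still holds, with one preliminary exchange and arbitrarily small additional error. The lower bounds are unchanged.

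For the upper bounds, each prover sends a finely rounded description of its distribution to the first two provers through Arthur. These messages are protected by one-time pads and pairwise independent authentication tags, with keys taken from the shared randomness. A recipient who sees an invalid tag stops. Otherwise, both recipients select the same $p'\in\cY$ consistent with the descriptions, and run the protocol for $p'$. Fine rounding makes $\TV(p^{\otimes m},p'^{\otimes m})$ as small as desired.

The relayed strings look uniform to Arthur, and any alteration is detected except with arbitrarily small probability. A simulator can therefore imitate this exchange without samples. Soundness is unaffected, because the exchange is independent of Arthur's coins and samples.
\end{remark}

\subsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One prover.} Arthur can ignore Merlin and learn $p$ to distance $\eps/3$ with $O(k/\eps^2)$ samples. The lower bounds follow from Theorem~\ref{thm:one}(i) and $\HV_1\le2\ZK_1$.

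\emph{Several provers, honest verifier.} Identity testing gives $\Cert=O(\sqrt k/\eps^2)$ for every property, and this is tight for uniformity. Apply Theorem~\ref{thm:two}(i).

\emph{Several provers, malicious verifier.} A closeness tester is a pair test for every property, which gives the upper bound by Theorem~\ref{thm:two}(ii). For the lower bound, let $n=\lfloor k/2\rfloor$. Let $\cP$ consist of the distributions on $[n]\times\{0,1\}$ with $p(i,0)=p(i,1)$ for all $i$. Given samples from unknown $a,b\in\Delta(n)$, we can sample from
\[
p(i,0)=p(i,1)=\frac{a(i)}2\qquad\text{and}\qquad q(i,0)=\frac{a(i)}2,\quad q(i,1)=\frac{b(i)}2 .
\]
Here $p\in\cP$, and $q=p$ if $a=b$. In general,
\[
\TV(q,\cP)\ge\frac12\sum_i|q(i,0)-q(i,1)|=\frac12\TV(a,b).
\]
So a pair test for $\cP$ distinguishes $a=b$ from $\TV(a,b)>2\eps$. Fact~\ref{fact:testing} and Theorem~\ref{thm:two}(ii) finish the proof.
\end{proof}

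Against malicious verifiers, then, two provers reduce the worst-case cost from $k$ to $k^{2/3}$ for constant $\eps$. For many natural tasks, however, they do not help at all.

\begin{corollary}\label{cor:testing}
For every task and every $\ell\ge1$:
\begin{enumerate}
\item[(a)] $\Test=O(\ZK_\ell^2\log k)$.
\item[(b)] Suppose that a map $\varphi$ sends $\cY\cup\cN$ into one of the two sets and fixes that set pointwise. Suppose also that a fixed procedure turns $O(1)$ samples from $p$ into a sample from $\varphi(p)$. Then $\ZK_\ell=\Theta(\Test)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $h$ be a pair test with error $0.1$ on batches of size $m=O(\ZK_\ell)$. Write $H(p,q)$ for its acceptance probability on $p^{\otimes m}\otimes q^{\otimes m}$.

(a) Using $O(m\log k)$ batches from the input $q$, estimate $\E_{x\sim q^{\otimes m}}h(y,x)$ to within $0.1$ for all $y\in[k]^m$ simultaneously. This determines $H(p,q)$ to within $0.1$ for every $p$. Accept if the estimate exceeds $1/2$ for some $p\in\cY$.

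(b) If $\varphi$ maps into $\cY$, then $H(\varphi(p),p)$ is at least $0.9$ on $\cY$ and at most $0.1$ on $\cN$. If $\varphi$ maps into $\cN$, then $H(p,p)-H(p,\varphi(p))$ is at least $0.8$ on $\cY$ and is zero on $\cN$. Either quantity can be estimated with $O(m)$ samples. The inequality $\ZK_\ell\le\Test$ is trivial.
\end{proof}

Part (b) applies to non-uniformity, with $\varphi$ mapping everything to the uniform distribution. It applies to non-independence, with $\varphi$ the product of the marginals, and to farness, with $\varphi(p\otimes q)=p\otimes p$. All three tasks have constant-sample proofs~\cite{CPSTY}. Once the verifier may be malicious, no zero-knowledge proof for any of them saves more than a constant factor over testing without a prover.

\end{document}
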